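# On the Rejection of Moderate Outliers in Bayesian Mixed Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness of a Bayesian regression model is usually established by sending the outliers to infinity. Pia and Vanhatalo (2026) showed that, in this limit, heavy-tailed mixed Poisson models reject corrupted counts but not corrupted covariates. They also pointed out that there is no theory for moderate outliers, which stay within the range of the data. We develop such a theory for errors that do not depend on the realized counts, and find that the asymmetry is reversed. No procedure is consistent when a positive fraction of the counts is corrupted. In contrast, we construct a Bayesian model whose posterior for the slopes is consistent when any fraction below one half of the covariates is corrupted, even if the mixing distribution is arbitrary and unknown. Averaging this model with Poisson or Negative Binomial regression preserves the robustness and gives full efficiency on clean data. We then determine the minimax error, including its leading constant. Its order is $\log\log n/\log n$ in Poisson regression and $1/\log n$ in Negative Binomial regression. The midpoint of a credible interval from our model attains the constant.

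**Keywords:** Count Regression; Robust Bayesian Inference; Corrupted Covariates; Minimax Estimation.

## 1 Introduction

A few wrong records can distort a whole regression analysis. The classical Bayesian remedy is a likelihood under which an observation loses its influence as it moves infinitely far from the others (O'Hagan, 1979). Likelihoods with this property for outlying responses are known in linear regression (Gagnon et al., 2020) and in count regression (Hamura et al., 2025).

Outlying covariates are harder to handle in this way (Peña et al., 2009). Pia and Vanhatalo (2026) distinguish corrupted targets (type-$y$) from corrupted covariates (type-$x$). They prove that one infinite covariate with a positive count makes a mixed Poisson posterior collapse, and they propose the $x$-outlier rejective ($x$-OR) mixture as a remedy.

However, the error that motivates their study is finite. It is a satellite reading of sea ice concentration that is wrong but lies within the range of the other readings. A limit in the size of the outlier says nothing about such a record, and their paper closes by asking for a definition and a theory of robustness to moderate outliers.

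In this work we keep the outliers finite, let them make up a fraction $\varepsilon$ of a growing sample, and ask whether their effect can be removed. Table 1 summarizes the answer. A wrong covariate leaves behind a genuine count, generated at another intensity. Such records cannot be recognized one at a time, but they can be rejected collectively. A wrong count has no such structure.

**Table 1.** Smallest worst-case error for a slope when a fraction $0<\varepsilon<1/2$ of the records is corrupted. The constant $\omega$ depends on the model and is given in (4).

| Corrupted value | Model | Error | Result |
|---|---|---|---|
| Target | any mixed Poisson | does not tend to 0 | Proposition 3.1 |
| Covariate | any mixed Poisson, mixing unknown | tends to 0 | Theorem 3.2 |
| Covariate | Poisson | $\sim\omega\log\log n/\log n$ | Theorem 3.4 |
| Covariate | Negative Binomial | $\sim\omega/\log n$ | Theorem 3.4 |
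| Covariate | log-$t$ or Rescaled Beta mixing | at least of order $1/\log n$ | Corollary 3.5 |

Existing guarantees for contaminated regression and for robust posteriors leave an error that does not vanish at fixed $\varepsilon$ (Bhatia et al., 2019; Baraud and Chen, 2020; Awasthi et al., 2022). The closest earlier work concerns location models in which an outlier is a shifted copy of a regular observation. There consistency is possible. Carpentier et al. (2021) and Kotekal and Gao (2025) found the Gaussian rates, Wang et al. (2026) studied confidence intervals, and Diakonikolas et al. (2026) treated general known noise. We owe to this literature the idea of locating a dominant atom with oscillating test functions. Those results rely on the convolution structure of a location family with a specified noise shape, and they do not give leading constants or posterior guarantees.

Identification under covariate error usually rests on instruments or on additive independent errors (Hu and Schennach, 2008; Schennach and Hu, 2013). We assume neither. The scale $\log n/\log\log n$ is familiar from the estimation of Poisson mixing densities (Hengartner, 1997; Roueff and Rydén, 2005).

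Section 2 defines the models and robustness to moderate outliers. Section 3 states the results and explains the main arguments. Section 4 discusses their scope, and the Appendix contains the full proofs.

## 2 Mixed Poisson count regression with moderate outliers

### 2.1 Mixed Poisson regression models

Covariates take values in a known box, rescaled to $\mathcal X=[0,1]^p$. The coefficient $\beta=(a,b)$ consists of an intercept and a vector of slopes, and lies in a closed ball $B\subset\mathbb R^{p+1}$ centered at the origin. Write
$$z_\beta(x)=a+b^\top x,\qquad \lambda_\beta(x)=e^{z_\beta(x)},\qquad f_\nu(y\mid\lambda)=\int \mathrm{Pois}(y\mid\lambda\eta)\,\nu(d\eta).$$
Given the true covariates $x_1^*,\dots,x_n^*\in\mathcal X$, the counts are independent with
$$y_i\sim f_{\nu_0}\big(\cdot\mid\lambda_{\beta_0}(x_i^*)\big).\tag{1}$$

The mixing distribution $\nu_0$ is any distribution on $(0,\infty)$. This covers the Poisson model ($\delta_1$), the Negative Binomial model ($\mathrm{Gamma}(r,r)$), and the log-$t$ and Rescaled Beta models. Independent, identically distributed Gaussian latent variables can be absorbed into $\eta$.

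We call a sequence of designs *regular* if its empirical distributions converge weakly to a distribution $P$ that gives mass zero to every affine hyperplane.

### 2.2 Defining robustness to moderate outliers

**Definition 2.1 (Moderate outliers).** An *$\varepsilon$-corruption of type-$x$* reports covariates $x_1,\dots,x_n\in\mathcal X$ with $x_i\ne x_i^*$ for at most $\varepsilon n$ indices. An *$\varepsilon$-corruption of type-$y$* reports the true covariates and replaces at most $\varepsilon n$ counts. In both cases the indices and the new values are arbitrary, but they are fixed before the counts are drawn.

Thus covariate errors may be systematic, may depend on the true covariates and on $\beta_0$, and may all report the same wrong value. They cannot react to the realized counts, which is natural for errors in a satellite product. A reported value outside $\mathcal X$ can be replaced by any point of $\mathcal X$, so extreme covariate outliers are covered as well.

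**Definition 2.2 (Rejection of moderate outliers).** A posterior $\Pi(\cdot\mid\text{data})$ *rejects a fraction $\varepsilon$ of outliers* of a given type if, for every regular true design and every $\delta>0$,
$$\sup\ \mathrm E\,\Pi\big(|b-b_0|\ge\delta\mid\text{data}\big)\to0\quad\text{as }n\to\infty.$$
The supremum is over $\beta_0\in B$ and all $\varepsilon$-corruptions of that type.

As in O'Hagan's definition, the outliers must leave no trace in the limiting posterior. Here they are not required to move. We consider the slopes because the intercept is not identified when $\nu_0$ is unknown.

## 3 Mixed Poisson regression under moderate outliers

### 3.1 Non-robustness to outliers of type-$y$

The following is the standard two-point argument for contamination models (Huber, 1964; Chen et al., 2018). We include it for comparison.

**Proposition 3.1.** *For every $\nu_0$ and every $\varepsilon>0$, no posterior, nor any other data-dependent distribution, rejects a fraction $\varepsilon$ of outliers of type-$y$.*

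*Proof.* Choose $\beta,\beta'\in B$ with different slopes, so close that the laws $f_i,f_i'$ of $y_i$ have total variation distance $t_i\le\varepsilon/2$ for all $i$. Under $\beta$, replace $y_i$ with probability $t_i/(1+t_i)$ by an independent draw from $(f_i'-f_i)_+/t_i$. Do the symmetric thing under $\beta'$. In both cases the reported count has law $\max(f_i,f_i')/(1+t_i)$. With probability tending to one, at most $\varepsilon n$ counts are replaced. ∎

In Poisson regression even additive errors suffice. If $\lambda_{\beta'}$ slightly exceeds $\lambda_\beta$ on $\mathcal X$, adding independent Poisson errors with means $\lambda_{\beta'}(x_i)-\lambda_\beta(x_i)$ changes few counts and turns $\beta$ into $\beta'$. In linear regression, by contrast, an additive target error acts exactly like a covariate error.

### 3.2 A local $x$-OR mixed Poisson model

The $x$-OR model of Pia and Vanhatalo (2026) mixes the regression likelihood with one fixed outlier component, using one weight $\theta$. We let both the weight and the component vary over the covariate space, and we learn them from the data.

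Let $K=\lceil\log n\rceil^2$. Partition $\mathcal X$ into $J=K^{2p}$ cubes $A_j$ with side $K^{-2}$ and centers $\bar x_j$. Let $n_j$ be the number of reported covariates in $A_j$. For $x_i\in A_j$, the *local $x$-OR model* is
$$y_i\mid\xi_i,\eta_i\sim\mathrm{Poisson}\big(\lambda_\beta(\xi_i)\eta_i\big),\qquad \eta_i\sim\nu,\qquad \xi_i\sim(1-\theta_j)S_j+\theta_jO_j.\tag{2}$$
Here $\xi_i$ stands for the true covariate, $S_j$ is a distribution on $A_j$, and $O_j$ is a distribution on $\mathcal X$. With $L=JK+1$, the priors are independent and are as follows.

- $\beta$ has a positive continuous density on a closed ball $B'$ whose interior contains $B$.
- $\theta$ is uniform on $\{\theta\in[0,1]^J:\sum_jn_j\theta_j\le\varepsilon n\}$.
- Each $S_j$ and each $O_j$ has $L$ atoms, drawn uniformly from $A_j$ and $\mathcal X$ respectively, with weights uniform on the simplex.
- If $\nu_0$ is known, then $\nu=\nu_0$. Otherwise $\nu$ has $L$ atoms $\eta$, with $\eta/(1+\eta)$ uniform on $[0,1]$ and weights uniform on the simplex.

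The posterior is computed by Bayes' rule from the censored counts $y_i\wedge K$. The model needs only an upper bound $\varepsilon$ on the fraction of outliers.

### 3.3 Robustness to outliers of type-$x$

**Theorem 3.2.** *Let $0<\varepsilon<1/2$. For every mixing distribution $\nu_0$ on $(0,\infty)$, known or unknown, the local $x$-OR posterior rejects a fraction $\varepsilon$ of outliers of type-$x$.*

There is no condition on the tails, moments or smoothness of $\nu_0$. The bound $1/2$ cannot be raised. If half of the covariates are reported as $\mathbf 1-x_i^*$, the same data arise from the true design $\mathbf 1-x_i^*$ and the coefficient $(a+b^\top\mathbf 1,-b)$, with the other half corrupted.

The idea of the proof is as follows. The counts near a reported covariate $x$ determine the law of the log intensity there. This law is the convolution of the law of $\log\eta$ with a compactly supported law that has an atom at $z_\beta(x)$. Comparing two values of $x$ eliminates the law of $\log\eta$. Two different slopes would then require two separate atoms of average mass at least $1-\varepsilon$ each, which is impossible.

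This protection can be had at no asymptotic cost on clean data.

**Corollary 3.3.** *Take Poisson regression, or Negative Binomial regression with fixed $r$, as a baseline model for the censored counts given the reported covariates. Use the same prior for $\beta$. Give the baseline and the local $x$-OR model prior probability $1/2$ each.*

*(i) The conclusion of Theorem 3.2 holds for the averaged posterior.*

*(ii) Suppose that the data follow the baseline without outliers, that $b_0\ne0$, and that the covariates are sampled independently from a bounded density. Then the total variation distance between the averaged posterior of $\beta$ and the usual baseline posterior from the uncensored counts tends to zero in probability.*

### 3.4 The exact cost of outliers of type-$x$

We now take $\nu_0$ to be known. We fix the *reported* design, which is the one the analyst sees, and assume that it is regular with limit $P$. Suprema and infima in this subsection are over $\beta_0\in B$ and all true designs in $\mathcal X$ that differ from the reported one in at most $\varepsilon n$ places.

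For two classes of models we define a rate $T_n$ and, on each interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$, a weight $w^\Lambda$.

**(L) Light mixing tails.** The moments $m_k=\mathrm E\eta^k$ satisfy $\log m_k=\kappa k\log k+o(k\log k)$ for some $\kappa\in[0,1)$. The Poisson model and every bounded $\eta$ have $\kappa=0$. Put
$$T_n=\frac{\log n}{(1-\kappa)\log\log n},\qquad w^\Lambda(\lambda)=\frac{\lambda}{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}.$$

**(NB) Negative Binomial.** Let $q=\lambda/(r+\lambda)$ and $s=q/\sqrt{q_+}$, where subscripts $\pm$ denote values at $\lambda_\pm$. Let $Q(s)=(s-s_-)(s_+-s)(1-ss_-)(1-ss_+)$. Put
$$T_n=\log n,\qquad w^\Lambda(\lambda)=\frac{s(1-q)}{2\sqrt{Q(s)}\,\int_{s_+}^1|Q(t)|^{-1/2}\,dt}.$$

For $b\ne0$ let $w_\beta(x)=w^\Lambda(\lambda_\beta(x))$ with $\Lambda=\lambda_\beta(\mathcal X)$. For $h\in\mathbb R^{p+1}$ define
$$\rho(t)=\frac{\sin(t\wedge\frac\pi2)}{1+\sin(t\wedge\frac\pi2)},\qquad \mathcal C(\beta,h)=\int\rho\big(w_\beta(x)\,|z_h(x)|\big)\,P(dx).\tag{3}$$
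The proof shows that $\mathcal C(\beta,h)$ is the fraction of covariates that must be corrupted to confuse $\beta-h/T_n$ with $\beta+h/T_n$. For a nonzero $\ell\in\mathbb R^{p+1}$ set
$$\omega=\sup\{\ell^\top h:\ \beta\in B,\ b\ne0,\ \mathcal C(\beta,h)\le\varepsilon\}.\tag{4}$$
Let $M=K^{4p+2}$. Let $I_n$ be the interval between the $e^{-M}$ and $1-e^{-M}$ quantiles of $\ell^\top\beta$ under the local $x$-OR posterior.

**Theorem 3.4.** *Assume (L) or (NB), and let $0<\varepsilon<1/2$. Then $0<\omega<\infty$, and the following hold.*

*(i) For every $\omega'<\omega$ and every sequence of estimators $\hat t_n$,*
$$\liminf_n\ \sup\ \Pr\big(|\hat t_n-\ell^\top\beta_0|>\omega'/T_n\big)\ge\tfrac12.$$

*(ii) For every $\omega'>\omega$,*
$$\inf\ \Pr\big(\ell^\top\beta_0\in I_n\ \text{ and }\ \mathrm{length}(I_n)\le2\omega'/T_n\big)\to1.$$

Hence the minimax error is $(\omega+o(1))/T_n$, the midpoint of $I_n$ attains it, and the posterior contracts at the optimal rate.

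To see where $\rho$ comes from, we parametrize the intensities by a suitable angle $u\in[0,\pi]$. A sample of size $n$ reveals the averages of $\cos(tu)$ for frequencies $t$ up to a sharp cutoff $N$, and essentially nothing beyond it. Two atoms at angular distance $2d\le\pi/N$ can be matched at all these frequencies by adding mass $\sin(Nd)$ to each, and asymptotically no smaller mass will do. After normalization, the added fraction is $\rho(Nd)$.

Heavy mixing tails do not restore a polynomial rate in the models studied by Pia and Vanhatalo.

**Corollary 3.5.** *Suppose that $\nu_0$ is log-$t$ or Rescaled Beta, or that $\log\eta$ has a nondegenerate independent Gaussian component. Then Theorem 3.4(i) holds with $T_n=\log n$ and some positive constant in place of $\omega$.*

## 4 Discussion and conclusion

Extreme and moderate outliers rank the two sources of corruption in opposite orders. At infinity, a heavy mixing tail removes a wrong count but not a wrong covariate. Within the range of the data, a minority of wrong covariates can be removed under every mixing distribution, while wrong counts cannot be removed by any method.

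The results have two further implications. First, they limit the precision that a robust analysis can claim. In the models of Theorem 3.4 and Corollary 3.5, intervals of length $O(n^{-1/2})$ cannot keep a coverage above one half uniformly over moderate covariate outliers, whatever likelihood produced them.

Second, the positive result does not extend to logistic regression. A binary response reveals only one success probability at each reported covariate. If $b\ne0$ and $\beta'$ is close to $\beta$, moving a small fraction of the true covariates makes these probabilities equal under the two coefficients.

Our theory is asymptotic in the sample size, though not in the size of the outliers. The tuning in (2) was chosen for the proofs, and we have not studied it numerically. The exact constant is proved for the local model with known mixing distribution, not for the average in Corollary 3.3. We leave open the exact rates for log-$t$, Rescaled Beta and unknown mixing distributions, and the treatment of spatially correlated latent variables.

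## Appendix

We write $H^2(f,f')=\sum_y(\sqrt{f(y)}-\sqrt{f'(y)})^2$. We use $H^2\le\mathrm{KL}\le\chi^2$ and $H^2\le\|f-f'\|_1\le2H$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the corruption.

### A.1 Concentration of the posterior

Let $\vartheta$ collect all parameters of (2), and let $f_j$ be the law it gives to a censored count in cell $j$. Let $f_j^0$ be the average of the true laws of the censored counts in that cell, and let $\hat f_j$ be their empirical distribution. Empty cells play no role. Put
$$\mathcal H(\vartheta)=\sum_jn_jH^2(f_j,f_j^0),\qquad \Delta(\vartheta)=\sum_jn_j\mathrm{KL}(\hat f_j\,\|\,f_j).$$
The likelihood equals $\hat{\mathcal L}e^{-\Delta(\vartheta)}$, where $\hat{\mathcal L}$ is the likelihood of the $\hat f_j$. The reduction to finitely many atoms below follows Ghosal and van der Vaart (2001).

**Lemma A.1.** *There is a parameter $\vartheta_0$ with coefficient $\beta_0$ and $\mathcal H(\vartheta_0)=0$. With probability tending to one, uniformly over $\beta_0\in B$, designs and $\varepsilon$-corruptions of type-$x$, the following hold.*

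*(a) $\Delta(\vartheta_0)=o(M)$, and the prior mean of $e^{-\Delta}$ is at least $e^{-o(M)}$.*

*(b) The event $\{\mathcal H>5M\}$ has posterior probability less than $e^{-M}$.*

*(c) Each of $\{\ell^\top\beta<\ell^\top\beta_0\}$ and $\{\ell^\top\beta>\ell^\top\beta_0\}$ has posterior probability greater than $e^{-M}$.*

*Proof.* Let $\theta_j$ be the fraction of outliers in cell $j$. Let $S_j$ and $O_j$ be the empirical laws of the true covariates of its regular and outlying observations. With $\beta_0$ and $\nu_0$, these reproduce every $f_j^0$. By Carathéodory's theorem, each $S_j$ and $O_j$ can be reduced to $K+1$ atoms without changing $f_j$. If $\nu$ is unknown, we then reduce $\nu_0$ to $JK+1$ atoms in $[0,\infty]$ without changing the numbers $f_j(y)$, $y<K$. An atom at $\infty$ produces the censored count $K$. This defines $\vartheta_0$.

Since $\operatorname{Var}\hat f_j(y)\le f_j^0(y)/n_j$, the bound $\mathrm{KL}\le\chi^2$ gives $\mathrm E\Delta(\vartheta_0)\le J(K+1)$. The expected number of observations whose censored value has $f_j^0$-probability below $n^{-2}$ is at most $(K+1)/n$. So, with probability tending to one uniformly, there is no such observation and $\Delta(\vartheta_0)\le J(K+1)\log n=o(M)$. We work on this event.

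Use $\eta/(1+\eta)$ as the coordinate of an atom of $\nu$. The parameter space is then a convex body $\mathcal P$ of dimension $D\le CK^{4p+1}$, and the prior is at least $c$ times the uniform distribution on it.

All partial derivatives of $f_j(y)$ are bounded by $CK^3$. Indeed, for $y<K$, the derivative of $\mathrm{Pois}(y\mid\lambda\eta)$ in $\log\lambda$ is at most $K$ in absolute value. Its derivative in $\eta/(1+\eta)$ is at most $CK^2$, because $\mu^2\mathrm{Pois}(y\mid\mu)\le(y+2)^2$.

Hence $|f_j(y)-f_j^0(y)|\le n^{-3}$ on $U=\vartheta_0+n^{-4}(\mathcal P-\vartheta_0)$ for large $n$. On $U$ we therefore have
$$\Delta\le\Delta(\vartheta_0)-n\log(1-1/n)=o(M).$$
Since $B$ lies in the interior of $B'$, each of the two events in (c) meets $U$ in a set of prior mass at least $cn^{-4D}=e^{-o(M)}$. This proves (a). It also proves (c), because $e^{-\Delta}\le1$.

By (a), the event $\{\Delta>2M\}$ has posterior probability at most $e^{-2M+o(M)}$. Part (b) follows from
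$$\mathcal H(\vartheta)\le2\Delta(\vartheta)+2\Delta(\vartheta_0).\tag{A.1}$$
∎

### A.2 Proof of Theorem 3.2

Since $M=o(n)$, the theorem follows from Lemma A.1(b) and the next lemma.

**Lemma A.2.** *Fix $\nu_0$, a regular true design, $\varepsilon<1/2$ and $\delta>0$. There is $c>0$ such that, for all large $n$, all $\beta_0\in B$ and all corruptions,*
$$|b-b_0|\ge\delta\quad\Longrightarrow\quad\mathcal H(\vartheta)\ge cn.$$
*Here $S_j$, $O_j$ and $\nu$ may be arbitrary distributions on $A_j$, $\mathcal X$ and $[0,\infty]$.*

*Proof.* Otherwise there is a sequence of truths and parameters with $|b-b_0|\ge\delta$ and $\mathcal H/n\to0$.

*Step 1: passing to a limit.* Let $j(i)$ be the cell of $x_i$. Consider the following laws on $\mathcal X^2$:
$$\mu_n^0=\frac1n\sum_i\delta_{(x_i,x_i^*)},\qquad \mu_n=\frac1n\sum_i\delta_{x_i}\otimes\big\{(1-\theta_{j(i)})S_{j(i)}+\theta_{j(i)}O_{j(i)}\big\}.$$
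Along a subsequence they converge weakly to $\mu^0$ and $\mu$. We may also assume that the coefficients converge to $\beta_0$ and $\beta$, with $b\ne b_0$, and that the mixing distributions converge to a law $\nu$ on $[0,\infty]$.

The two limits have the same first marginal $P_1$, and the second marginal of $\mu^0$ is $P$. Both give mass at least $1-\varepsilon$ to every closed neighborhood of the diagonal, and hence to the diagonal itself. Let $\mu_x^0$ and $\mu_x$ be their conditional laws given the first coordinate.

For continuous $\phi$ and fixed $y$,
$$\Big|\sum_j\frac{n_j}n\phi(\bar x_j)\{f_j(y)-f_j^0(y)\}\Big|\le2\|\phi\|_\infty\sqrt{\mathcal H/n}\to0.$$
The function $\mathrm{Pois}(y\mid\lambda\eta)$ extends continuously to $\eta\in[0,\infty]$. Taking limits, we obtain, for $P_1$-almost every $x$ and all $y$,
$$\int f_{\nu_0}(y\mid\lambda_{\beta_0}(\xi))\,\mu_x^0(d\xi)=\int f_\nu(y\mid\lambda_\beta(\xi))\,\mu_x(d\xi).\tag{A.2}$$

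*Step 2: eliminating the mixing distribution.* Summing (A.2) over $y$ shows that $\nu\{\infty\}=0$. A Poisson mixture determines the law of its intensity, because its generating function gives the Laplace transform of that law. Hence $\nu\{0\}=0$ and
$$G_x^0*W^0=G_x*W.$$
Here $W^0$ and $W$ are the laws of $\log\eta$ under $\nu_0$ and $\nu$. The laws $G_x^0$ and $G_x$ are the images of $\mu_x^0$ and $\mu_x$ under $z_{\beta_0}$ and $z_\beta$.

Fix a point $x_0$ at which (A.2) holds and $G^0_{x_0}$ has an atom. The characteristic functions of $W^0$ and $W$ are nonzero near the origin. So the two sides of
$$G_x^0*G_{x_0}=G_x*G_{x_0}^0\tag{A.3}$$
have the same characteristic function near the origin. Both sides have compact support, so their characteristic functions are entire, and (A.3) holds.

*Step 3: counting atoms.* Let $\Gamma$ be the countable additive group generated by the atoms of $G_{x_0}^0$ and $G_{x_0}$. Let $\alpha^0>0$ and $\alpha\ge0$ be the total atomic masses of these two laws. A convolution with an atomless measure gives no mass to a countable set. Evaluating (A.3) on any coset $\mathfrak c$ of $\Gamma$ therefore gives
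$$\alpha\,G_x^0(\mathfrak c)=\alpha^0\,G_x(\mathfrak c).$$
In particular, one of the two probability measures $G_x^0$ and $G_x$ is at least as large as the other on every coset.

Put $m^0(x)=\mu_x^0\{x\}$ and $m(x)=\mu_x\{x\}$. Let $E=\{x:z_\beta(x)-z_{\beta_0}(x)\in\Gamma\}$. For $x\notin E$, the cosets $z_{\beta_0}(x)+\Gamma$ and $z_\beta(x)+\Gamma$ are disjoint, so
$$m^0(x)+m(x)\le G_x^0\big(z_{\beta_0}(x)+\Gamma\big)+G_x\big(z_\beta(x)+\Gamma\big)\le1.$$
Since $b\ne b_0$, the set $E$ is a countable union of hyperplanes, and $\int_Em^0\,dP_1\le P(E)=0$. Thus $m^0+m\le1$ holds $P_1$-almost everywhere. Integrating gives $2(1-\varepsilon)\le1$, a contradiction. ∎

### A.3 Proof of Corollary 3.3

Let $\mathcal L(\beta)$ be the baseline likelihood. The log probability of a censored count has derivative at most $CK$ in absolute value with respect to $\log\lambda$. For $y<K$ this derivative is $(y-\lambda)\lambda/\operatorname{Var}(Y)$, and for the value $K$ it is $K\Pr(Y=K)/\Pr(Y\ge K)$.

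(i) Let $\vartheta_\beta$ have coefficient $\beta$, $\theta=0$, $S_j=\delta_{\bar x_j}$ and the baseline mixing distribution. The cells have side $K^{-2}$, so
$$\mathcal L(\beta)\le\hat{\mathcal L}\exp\{-\Delta(\vartheta_\beta)+Cn/K\}.$$
On the event of Lemma A.1, Lemma A.2 and (A.1) bound this by $\hat{\mathcal L}e^{-cn}$ whenever $|b-b_0|\ge\delta$. The marginal likelihood of the local model is at least $\hat{\mathcal L}e^{-o(M)}$. Hence the baseline contributes vanishing posterior mass to $\{|b-b_0|\ge\delta\}$. Theorem 3.2 controls the remaining contribution.

(ii) Let $f_{(i)}$ be the true law of $y_i\wedge K$, and put $\Sigma=\sum_iH^2(f_{(i)},f^0_{j(i)})$. On bounded sets, the probability of a zero count has a derivative in $\log\lambda$ that is bounded away from zero. Hence
$$\Sigma\ge c\sum_i\{z_{\beta_0}(x_i)-\bar z_{j(i)}\}^2$$
for some numbers $\bar z_1,\dots,\bar z_J$.

The variables $z_{\beta_0}(x_i)$ are independent with a common bounded density. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, any $J$ intervals of length $2/(JK)$ contain at most $Cn/K+Jn^{2/3}=o(n)$ of them. On this event $\Sigma\ge cn/(JK)^2$.

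Condition on the covariates. The square root of the likelihood ratio $\hat{\mathcal L}e^{-\Delta(\vartheta_0)}/\mathcal L(\beta_0)$ has mean at most $e^{-\Sigma/2}$. So, with probability tending to one, $\hat{\mathcal L}\le\mathcal L(\beta_0)e^{M-\Sigma/2}$.

The marginal likelihood of the local model is at most $\hat{\mathcal L}$. That of the baseline is at least $cn^{-2(p+1)}\mathcal L(\beta_0)$, as is seen by integrating over $|\beta-\beta_0|\le n^{-2}$. The posterior probability of the baseline therefore tends to one. Finally, the baseline has exponential tails, so with probability tending to one no count is censored. ∎

### A.4 The resolution of a sample of counts

Fix $\Lambda=[\lambda_-,\lambda_+]$ and write $f=f_{\nu_0}$. We define an increasing angle $u:\Lambda\to[0,\pi]$ and a cutoff $N_n$.

In case (L), let $N_n=T_n$ and define $u$ by
$$\lambda=\tfrac12(\lambda_++\lambda_-)-\tfrac12(\lambda_+-\lambda_-)\cos u.$$

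In case (NB), let $I=\int_{s_-}^{s_+}Q^{-1/2}$ and put
$$u=\frac\pi I\int_{s_-}^sQ^{-1/2},\qquad V=\frac\pi I\int_{s_+}^1|Q|^{-1/2},\qquad N_n=\frac{\log n}{2V}.$$
By the Schwarz–Christoffel formula, $s\mapsto u$ maps the upper half-plane conformally onto a rectangle with base $[0,\pi]$. Its corners correspond to $s_-,s_+,1/s_+,1/s_-$. The inversion $s\mapsto1/\bar s$ exchanges the lower and upper corners, so it corresponds to reflection in the horizontal midline. The upper half of the unit disc therefore maps onto $(0,\pi)\times(0,V)$. Schwarz reflection gives two facts.

- The inverse $s(u)$ extends to an even, $2\pi$-periodic analytic function on $|\operatorname{Im}u|<V$, with $|s|<1$ there.
- The function $\cos u(s)$ is real on $(-\infty,1/s_+)$, so it extends analytically to $|s|<1/s_+$.

In both cases the intensity is an even periodic function $\lambda(u)$ that maps the real line onto $\Lambda$. Moreover,
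$$N_n\,\frac{du}{d\log\lambda}=T_n\,w^\Lambda(\lambda).\tag{A.4}$$

For $\lambda,\lambda'\in\Lambda$ with angles $u,u'$, and for $N>0$, write
$$\bar u=\tfrac12(u+u'),\qquad d=\tfrac12|u-u'|,\qquad\psi=\sin(Nd\wedge\tfrac\pi2).$$
By symmetry we assume $u\le u'$ in the next two proofs.

**Lemma A.3 (Confusion).** *Fix $\gamma,\delta\in(0,1)$ and let $N=(1+\gamma)N_n$. For all $\lambda,\lambda'\in\Lambda$ there are distributions $G,G'$ on $\Lambda$ such that $G\{\lambda\}$ and $G'\{\lambda'\}$ are both at least $1-\rho(Nd)-\delta$, and*
$$H^2\Big(\int f(\cdot\mid t)\,G(dt),\ \int f(\cdot\mid t)\,G'(dt)\Big)=o(1/n)$$
*uniformly in $\lambda,\lambda'$.*

*Proof.* If $d=0$ or $Nd\ge\pi/2$, take $G=G'=(\delta_\lambda+\delta_{\lambda'})/2$. Otherwise we use an interpolation formula of Bernstein–Boas type (Boas, 1954, Chapter 11), keeping its remainder.

Put $\Phi(v)=f(y\mid\lambda(\bar u+v))$. This function is analytic and bounded on $|\operatorname{Im}v|\le\sigma$, for every $\sigma$ in case (L) and for every $\sigma<V$ in case (NB). Integrate
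$$\Phi(v)\,\frac{2d\cos(Nd)}{(v^2-d^2)\cos(Nv)}$$
around the rectangles $|\operatorname{Re}v|\le k\pi/N$, $|\operatorname{Im}v|\le\sigma$, and let $k\to\infty$. The residue theorem gives
$$\Phi(d)-\Phi(-d)=\sum_{k\in\mathbb Z}(-1)^ka_k\Phi(v_k)+R(y),\tag{A.5}$$
where
$$v_k=\frac{(k+\frac12)\pi}N,\qquad a_k=\frac{2d\cos(Nd)}{N(v_k^2-d^2)}>0.$$

The partial fraction expansion of the tangent gives $\sum_ka_k=2\sin(Nd)=2\psi$. Since $a_k=a_{-1-k}$, the even and the odd indices each carry mass $\psi$.

The remainder $R(y)$ is the integral of $\Phi$ against a complex measure on the lines $\operatorname{Im}v=\pm\sigma$, and this measure does not depend on $y$. On each line, $|\cos Nv|\ge\sinh N\sigma$ and $\int|v^2-d^2|^{-1}|dv|\le\pi/\sigma$. So the measure has total variation at most $\pi/(\sigma\sinh N\sigma)$.

Define
$$G=\frac{1-\delta}{1+\psi}\Big(\delta_\lambda+\sum_{k\text{ even}}a_k\,\delta_{\lambda(\bar u+v_k)}\Big)+\delta\cdot\delta_{\lambda_+}.$$
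Define $G'$ in the same way with $\lambda'$ and the odd indices. These laws have the required atoms. By (A.5), their mixtures differ by at most $|R(y)|$ at each $y$.

*Case (L).* Choose $\kappa'\in(\kappa,1)$ with $(1+\gamma)(1-\kappa')>1-\kappa$. Since $m_k\le C^k(k!)^{\kappa'}$, we have, for complex $t$,
$$\sum_y|f(y\mid t)|\le\mathrm Ee^{2|t|\eta}\le C\exp\big(C|t|^{1/(1-\kappa')}\big).$$
On the two lines, $|\lambda(\bar u+v)|\le Ce^\sigma$. Taking $e^\sigma=N^{1-\kappa'}$ gives
$$H^2\le\sum_y|R(y)|\le\exp\{CN-(1-\kappa')N\log N\}=o(1/n),$$
because $N\log N\sim(1+\gamma)\log n/(1-\kappa)$.

*Case (NB).* Here $f(y\mid\lambda)=\frac{(r)_y}{y!}(1-q)^rq^y$, where $(r)_y$ is the rising factorial. Fix $\sigma\in(V/(1+\gamma),V)$. On the two lines, $|q|^2/q_+=|s|^2$ is at most a constant smaller than one. Hence $\sum_y|\Phi(v)|^2/f(y\mid\lambda_+)\le C$ there. Minkowski's inequality gives
$$H^2\le\sum_y\frac{|R(y)|^2}{\delta f(y\mid\lambda_+)}\le Ce^{-2N\sigma}=o(1/n).$$
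∎

**Lemma A.4 (Separation).** *Fix $\gamma\in(0,1)$ and a compact set $\Lambda_0$ in the interior of $\Lambda$. Let $N=\lfloor(1-\gamma)N_n\rfloor$. For all $\lambda,\lambda'\in\Lambda_0$ there is an even trigonometric polynomial $F$ of degree at most $N$ with*
$$|F|\le1,\qquad F(u)\le-\psi+o(1),\qquad F(u')\ge\psi-o(1).$$
*For large $n$ there is also a function $g$, vanishing for $y\ge K$, such that for all $t\in\Lambda$,*
$$\sum_yg(y)f(y\mid t)=F(u(t))+o(1),\qquad\sum_yg(y)^2f(y\mid t)\le n^{1-\gamma/2}.$$
*All error terms are uniform.*

*Proof.* *Step 1: the polynomial.* If $d\ge N^{-1/2}$, let $F$ be the Fejér mean of degree $N$ of the function $\operatorname{sign}(|v|-\bar u)$ on $[-\pi,\pi]$. Its values at $u$ and $u'$ are $-1+O(1/(Nd))$ and $1+O(1/(Nd))$.

If $d<N^{-1/2}$, let $\tau=\lceil\sqrt N\rceil$ and $k=\lfloor\min\{N-\tau,\pi/(2d)\}\rfloor$. Let $\chi$ be the Fejér mean of degree $\tau$ of the indicator of $(0,\pi)$, and put
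$$F(v)=\chi(v)\sin k(v-\bar u)+\chi(-v)\sin k(-v-\bar u).$$
Since $\chi\ge0$ and $\chi(v)+\chi(-v)=1$, we have $|F|\le1$. Also $\chi=1-O(1/\tau)$ at $u$ and $u'$, and $kd=(Nd\wedge\frac\pi2)+o(1)$. The claims about $F$ follow.

*Step 2: unbiased estimators of the cosines.* For each integer $0\le k\le N$ we construct $g_k$ such that, at every intensity in $\Lambda$, it has mean $\cos(ku)$ and second moment at most $n^{1-2\gamma/3}$.

In case (L), $\cos(ku)=\sum_{i\le k}e_i\lambda^i$ is a Chebyshev polynomial in an affine function of $\lambda$, so $|e_i|\le C^N$. Take $g_k(y)=\sum_ie_iy^{[i]}/m_i$, where $y^{[i]}$ is the falling factorial. Then $\mathrm EY^{[i]}=\lambda^im_i$, and
$$\mathrm E\Big(\frac{Y^{[i]}}{m_i}\Big)^2=\sum_{j\le i}\binom ij^2j!\,\lambda^{2i-j}\frac{m_{2i-j}}{m_i^2}.$$
By (L), uniformly in $j\le i\le N$ with $i\ge1$,
$$\log\frac{j!\,m_{2i-j}}{m_i^2}\le(1-\kappa)j\log i+o(N\log N).$$
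Thus $\mathrm Eg_k^2\le\exp\{(1-\kappa+o(1))N\log N\}=n^{1-\gamma+o(1)}$.

In case (NB), $q=ss_+$. The function $\cos(ku)$ is a polynomial in $\cos u$, so $(1-q)^{-r}\cos(ku)=\sum_ye_ys^y$ is analytic on $|s|<1/s_+$. Given $V'>V$, there is a radius $R_0\in(1,1/s_+)$ such that $|\cos ku|\le e^{kV'}$ on $|s|\le R_0$ for all $k$. Cauchy's estimate gives $|e_y|\le Ce^{kV'}R_0^{-y}$.

Take $g_k(y)=e_ys_+^{-y}y!/(r)_y$. Its mean is $\cos(ku)$. Since $q\le q_+=s_+^2$,
$$\mathrm Eg_k^2\le\sum_ye_y^2\,\frac{y!}{(r)_y}\le Ce^{2NV'}\le Cn^{(1-\gamma)V'/V}.$$
It suffices to choose $V'$ close to $V$.

*Step 3: truncation.* The cosine coefficients of $F$ are at most 2 in absolute value. The corresponding combination of the $g_k$ has mean $F$ and second moment at most $4(N+1)^2n^{1-2\gamma/3}\le n^{1-\gamma/2}$. Set it to zero for $y\ge K$. In both cases $\Pr(Y\ge K)\le Ce^{-cK}$ uniformly on $\Lambda$. By the Cauchy–Schwarz inequality, the mean changes by $o(1)$. ∎

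### A.5 Proof of Theorem 3.4

As in Donoho and Liu (1991), we match a two-point lower bound with the diameter of the set of parameters that the data cannot exclude.

**Part (ii).** Let $\mathcal G=\{\vartheta:\mathcal H(\vartheta)\le5M\}$. On the event of Lemma A.1, the interval $I_n$ contains $\ell^\top\beta_0$ and lies between the infimum and the supremum of $\ell^\top\beta$ over $\mathcal G$. It therefore suffices to prove the following. For any sequence of truths and any $\vartheta_n,\vartheta_n'\in\mathcal G$, with coefficients $\beta_n,\beta_n'$,
$$\limsup_n\ \ell^\top h_n\le\omega,\qquad\text{where }h_n=\tfrac12T_n(\beta_n'-\beta_n).$$

*Step 1: the basic inequality.* Suppose that $\lambda_{\beta_n}(\mathcal X)$ and $\lambda_{\beta_n'}(\mathcal X)$ eventually lie in a compact subset of the interior of an interval $\Lambda$. Apply Lemma A.4 to the pair $\lambda_{\beta_n}(\bar x_j),\lambda_{\beta_n'}(\bar x_j)$, and call the resulting objects $d_j,\psi_j,F_j,g_j$.

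Bernstein's inequality gives $|F_j'|\le N=O(\log n)$. Hence, under either coefficient, $F_j$ varies by $o(1)$ as the covariate ranges over $A_j$. Writing $f_jg_j$ for the mean of $g_j$ under $f_j$, we obtain
$$f_jg_j\le-(1-\theta_j)\psi_j+\theta_j+o(1),\qquad f_j'g_j\ge(1-\theta_j')\psi_j-\theta_j'-o(1).$$
Subtracting and dividing by $1+\psi_j$ gives
$$2\rho(Nd_j)\le\theta_j+\theta_j'+|f_j'g_j-f_jg_j|+o(1).$$

By the Cauchy–Schwarz inequality, $|f_j'g_j-f_jg_j|\le2n^{1/2-\gamma/4}H(f_j,f_j')$. Also $\sum_j(n_j/n)H(f_j,f_j')\le\sqrt{20M/n}$. Averaging over the cells and using the prior constraint on $\theta$ and $\theta'$ yields
$$\limsup_n\sum_j\frac{n_j}n\,\rho(Nd_j)\le\varepsilon.\tag{A.6}$$

*Step 2: $h_n$ is bounded.* Take $\Lambda$ whose interior contains $\lambda_\beta(\mathcal X)$ for all $\beta\in B'$. By (A.4), $Nd_j\ge c|z_{h_n}(\bar x_j)|$. Suppose that $|h_n|\to\infty$ along a subsequence, and pass to a further one along which $h_n/|h_n|$ converges. The zero set of the limiting affine function is $P$-null. So the sum in (A.6) tends to $1/2>\varepsilon$, which is impossible.

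The same argument applies to the pair $\vartheta_0,\vartheta_n$. Hence every subsequence has a further subsequence along which $h_n\to h$ and both $\beta_n$ and $\beta_n'$ tend to some $\beta\in B$.

*Step 3: the constant.* Now take any $\Lambda$ whose interior contains $\lambda_\beta(\mathcal X)$. By (A.4), the mean value theorem and (A.6),
$$\int\rho\big((1-\gamma)\,w^\Lambda(\lambda_\beta(x))\,|z_h(x)|\big)\,P(dx)\le\varepsilon.$$
Let $\gamma\to0$, let $\Lambda$ shrink to $\lambda_\beta(\mathcal X)$, and use dominated convergence.

If $b\ne0$, the points where $\lambda_\beta$ is extremal form a $P$-null set. We obtain $\mathcal C(\beta,h)\le\varepsilon$, and so $\ell^\top h\le\omega$.

If $b=0$, the interval shrinks to a point and $w^\Lambda\to\infty$. In case (NB) this holds because $\sqrt Q\le s_+-s_-$ on $[s_-,s_+]$, while the integral in $w^\Lambda$ is $O(|\log(s_+-s_-)|)$. We obtain $P(z_h\ne0)\le2\varepsilon<1$, which forces $h=0$. Finally, $\omega>0$, because $\mathcal C(\beta,h)\to0$ as $h\to0$ for any $\beta$ with nonzero slope. So again $\ell^\top h\le\omega$.

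**Part (i).** Let $0<\omega'<\omega$. Choose $\beta\in B$ with $b\ne0$, and $h$ with $\ell^\top h>\omega'$ and $\mathcal C(\beta,h)\le\varepsilon$. Shrinking $h$ slightly makes $\mathcal C$ strictly smaller, since otherwise its integrand would equal $1/2$ almost everywhere. By continuity, we may then also assume that $\beta$ is interior to $B$.

Choose an interval $\Lambda$ in the interior of $\lambda_\beta(\mathcal X)$ and close enough to it, and choose $\gamma,\delta$ small enough, that
$$\delta+P(\lambda_\beta\notin\Lambda)+\int_{\{\lambda_\beta\in\Lambda\}}\rho\big((1+\gamma)\,w^\Lambda(\lambda_\beta(x))\,|z_h(x)|\big)\,P(dx)<\varepsilon.\tag{A.7}$$
Let $\beta^\pm=\beta\pm h/T_n$. For large $n$ both lie in $B$, and under either of them every intensity in $\Lambda$ is produced by some covariate in $\mathcal X$.

We draw the true covariates independently, as follows. Suppose that both $\lambda_{\beta^-}(x_i)$ and $\lambda_{\beta^+}(x_i)$ lie in $\Lambda$. Apply Lemma A.3 to this pair, and draw the true intensity from $G$ under $\beta^-$ and from $G'$ under $\beta^+$. For every other $i$, use the true intensity $\lambda_+$ under both. Set $x_i^*=x_i$ if $x_i$ produces the chosen intensity. Otherwise let $x_i^*$ be any point of $\mathcal X$ that does.

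By (A.4) and regularity of the design, the upper limit of the expected fraction of outliers is at most the left side of (A.7). By Chebyshev's inequality, with probability tending to one there are at most $\varepsilon n$ outliers.

The two resulting laws of $(y_1,\dots,y_n)$ are product measures whose squared Hellinger distances sum to $o(1)$. Their total variation distance therefore tends to zero. Since $\ell^\top(\beta^+-\beta^-)>2\omega'/T_n$, the two error probabilities of any estimator sum to at least $1-o(1)$. This proves (i).

Step 2 above shows that the midpoint of $I_n$ has error $O(1/T_n)$ with probability tending to one, uniformly. Together with (i), this gives $\omega<\infty$. ∎

### A.6 Proof of Corollary 3.5

In each case the density $\varphi$ of $\log\eta$ extends analytically to a horizontal strip, and $|\varphi(w+iv)|$ has an integrable bound in $w$ that is uniform in $v$. This is immediate for Student's $t$ and for Gaussian convolutions.

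For the Rescaled Beta distribution with shapes $a_1,a_2$,
$$\varphi(w)\propto\frac{e^w}{1+e^w}\,\frac{\{\log(1+e^w)\}^{a_1-1}}{\{1+\log(1+e^w)\}^{a_1+a_2}}.$$
On $|\operatorname{Im}w|\le\pi/4$ the logarithm has positive real part, so $\varphi$ is analytic there. It is $O(e^{a_1\operatorname{Re}w})$ on the left and $O((\operatorname{Re}w)^{-1-a_2})$ on the right.

It follows that
$$f(y\mid e^z)=\int\mathrm{Pois}(y\mid e^w)\,\varphi(w-z)\,dw$$
is analytic in $z$ on the strip, with $\sum_y|f(y\mid e^z)|\le C$.

Fix an interior point $\beta$ of $B$ with $b\ne0$. Choose $\Lambda=[e^{z_-},e^{z_+}]$ in the interior of $\lambda_\beta(\mathcal X)$ with $P(\lambda_\beta\notin\Lambda)<\varepsilon/2$. Define the angle by
$$z=\tfrac12(z_++z_-)-\tfrac12(z_+-z_-)\cos u.$$
For a small fixed $\sigma>0$, identity (A.5) holds with $\sum_y|R(y)|\le Ce^{-N\sigma}$. So the conclusion of Lemma A.3 holds with $N=2\log n/\sigma$.

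With $T_n=\log n$, the analogue of (A.7) holds for small $\delta$ and every sufficiently small $h$. The proof of Theorem 3.4(i), applied to such an $h$ with $\ell^\top h>0$, gives the claim. ∎
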